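# Two Missed Mode Observations in a Row Make Causal Stabilizability of Markov Jump Linear Systems Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the mean square stabilizability of a discrete-time Markov jump linear system can be tested. The state is measured, but the mode is observed only when an independent, irreducible, rational Markov chain visits a given set. The answer depends on whether two consecutive observations can be missed. If they cannot, linear matrix inequalities give the best decay rate over all causal controllers, up to a factor depending only on the observation process. They are exact if the set is a singleton or the chain is deterministic. If they can, as when the mode is observed every third step, stabilizability by causal controllers is undecidable, and the best decay rate cannot be approximated within any constant factor. This holds for every such observation process, already with seven states, one input and a fixed chain of 31 modes. It persists under Gaussian process noise.

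## I. Introduction

When the mode of a Markov jump linear system is always available, mean square stabilizability is characterized by linear matrix inequalities (LMIs) [1]. Much work has aimed at extending this theory to limited mode information, including cluster observations [2], periodic observations [3] and renewal observations [4]. Ogura and Cetinkaya [5] unified periodic and many renewal observations by letting a second Markov chain generate the observation times. They gave LMIs for gains that depend on the last observed mode and its age, and [6] extended these to $H_2$ and $H_\infty$ control. These conditions are only sufficient. When they fail, one does not learn whether the system can be stabilized.

Exact conditions are known in two neighboring situations. One is a mode that arrives with a delay of one step [7]–[9]. The other is a hidden mode that can be identified from the state under a distinguishability assumption, as in Xue and Guo [10] and, in continuous time, Guo [11].

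In this paper we determine for which irreducible observation processes of [5] a test with bounded conservatism exists. Say that a process has a *double miss* if two consecutive instants can pass without an observation.

- Without a double miss, such a test is given by LMIs. It is exact for renewal-type and deterministic processes (Theorem III.1).
- With a double miss, however rare, no such test exists. No algorithm can separate systems that can be stabilized rapidly from systems that diverge rapidly under every causal controller (Theorem V.1).

The second result also shows that the theory for a one-step mode delay has no algorithmic counterpart for a delay of two steps. We treat two classes of linear controllers as well. Under a double miss, stabilizability by gains scheduled by a finite automaton is undecidable if the observation gaps are bounded, and the design problem of [5] is strongly NP-hard.

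Undecidability is known for matrix products [12], [13], for stabilization by choosing the switching signal [14], and for partially observed Markov decision processes [15]. Here the controller does not choose the modes. Moreover, each observation resets the conditional distribution of the mode, which is where the reductions of [15] store their computation. We use Paterson's encoding of words by matrices [12], but we make the encoded computation decide *whether the state reveals the mode*. A gap between delays of one and two steps also occurs, for a different reason, in decentralized control [16].

Section II formulates the problem, and Section III treats processes without a double miss. Section IV embeds Post's correspondence problem into a jump system. Section V derives the hardness results.

### A. Mathematical Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\lfloor k\rfloor_T$ for the element of $[T]$ congruent to $k$ modulo $T$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Expectation is $E$, indicators are $\mathbb 1(\cdot)$, and $\operatorname{med}$ is the median of three numbers. A path of a Markov chain is *admissible* if all its transitions have positive probability. Systems given to an algorithm have rational data.

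## II. Randomly Observed Modes and Stabilizability

Let $r$ be a time-homogeneous Markov chain on $[N]$ with transition matrix $[p_{ij}]$, and consider
$$
\Sigma:\quad x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad x(k)\in\mathbb R^n,\ u(k)\in\mathbb R^m. \tag{1}
$$

An *observation process* is a pair $(Q,\Lambda)$. Here $Q=[q_{\beta\beta'}]$ is the irreducible, rational transition matrix of a chain $s$ on $[M]$ independent of $r$, and $\Lambda\subset[M]$ is nonempty. The controller receives $y(k)=r(k)$ if $s(k)\in\Lambda$, and a blank symbol otherwise. Let $q_{\min}$ be the smallest positive entry of $Q$.

As in [5], $\tau(k)$ is the latest observation time up to $k$, and $\sigma(k)=r(\tau(k))$. Before the first observation they take arbitrary values $\tau_0<0$ and $\sigma_0$, which affect none of our results.

The *noisy version* of $\Sigma$ adds to (1) independent standard Gaussian vectors $\omega(k)$, independent of $r$ and $s$.

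**Definition II.1.** The process has a *double miss* if $q_{\beta\beta'}>0$ for some $\beta,\beta'\notin\Lambda$. It is of *renewal type* if $|\Lambda|=1$, and *deterministic* if $q_{\min}=1$.

**Example II.2.** Periodic observation has a double miss exactly when the period is at least three. Independent failures with any probability in $(0,1)$ produce a double miss. The non-renewal pattern $0,2,3,5,6,\dots$ from [5] is deterministic and has no double miss.

A controller is *causal* if $u(k)$ is a Borel function of $x(0),\dots,x(k)$ and $y(0),\dots,y(k)$. It is *finite-state linear* if $u(k)=K(k)x(k)$, where $K(k)$ is the output of a finite automaton reading $y$. An example is the controller of [5],
$$
u(k)=K_{\sigma(k),\lfloor k+1-\tau(k)\rfloor_T}\,x(k). \tag{2}
$$

Our main lower bound covers a class larger than the causal one. A controller is *informed* if $u(k)$ is a Borel function of $x(0),\dots,x(k)$, of $s(0),\dots,s(k)$, and of all modes $r(i)$ with $i\le\max\{k-2,\tau(k)\}$.

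**Definition II.3.** A controller *attains the rate* $\lambda>0$ if there is a $C$ such that the solution of (1) satisfies
$$
E[\|x(k)\|^2]\le C\lambda^k\|x_0\|^2
$$
for all $k$ and all initial conditions $x_0,r_0,s_0$. It *stabilizes* $\Sigma$ if it attains a rate below one. We write $\rho(\Sigma)$ for the infimum of the rates attained by causal controllers.

A *test of accuracy* $c\ge1$ is an algorithm that accepts $\Sigma$ whenever $\rho(\Sigma)<1/c$ and rejects it whenever $\rho(\Sigma)\ge1$. Accuracy one means deciding stabilizability.

**Problem II.4.** For which observation processes is there a test of finite accuracy?

## III. Linear Matrix Inequalities for Isolated Misses

In this section we assume that there is no double miss. Then $\sigma(k)$ is $r(k)$ or $r(k-1)$ from the first observation on, and we can adapt the dynamic programming argument for a one-step delay [7], [8]. The extra difficulty is that $s$ is hidden, so we track its possible values.

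For nonempty $S\subset[M]$, let $S^1$ and $S^0$ be the sets of one-step successors of $S$ inside and outside $\Lambda$, respectively. Put
$$
\bar q(S,o)=\max_{\beta\in S}\sum_{\beta'\in S^o}q_{\beta\beta'},\qquad o\in\{0,1\}.
$$
Let $\mathcal S$ consist of $\Lambda$ and all nonempty sets obtained from it by repeating these two operations.

The first observation time satisfies $t_0\le1$. Define $S(t_0)=\Lambda$ and $S(k+1)=S(k)^o$, where $o=\mathbb 1(s(k+1)\in\Lambda)$. Then $s(k)\in S(k)$, and a finite automaton reading $y$ computes $\eta(k)=(\sigma(k),S(k))$.

For $\eta=(i,S)$ and $\eta'=(i',S')$ in $[N]\times\mathcal S$, and for $j\in[N]$, set
$$
\pi_\eta(j,\eta')=
\begin{cases}
\mathbb 1(j=i)\,p_{ii'}\,\bar q(S,1), & S\subset\Lambda,\ S'=S^1,\\
\mathbb 1(j=i=i')\,\bar q(S,0), & S\subset\Lambda,\ S'=S^0,\\
p_{ij}\,p_{ji'}, & S\cap\Lambda=\emptyset,\ S'=S^1,\\
0,&\text{otherwise.}
\end{cases}
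$$
Our LMIs, in symmetric $R_\eta\in\mathbb R^{n\times n}$ and $F_\eta\in\mathbb R^{m\times n}$, are
$$
\begin{bmatrix}\lambda R_\eta& Z_\eta^\top\\ Z_\eta&\operatorname{diag}\big(R_{\eta'}/\pi_\eta(j,\eta')\big)\end{bmatrix}>0
\quad\text{for all }\eta. \tag{3}
$$
Here $Z_\eta$ stacks the blocks $A_jR_\eta+B_jF_\eta$. Both the stack and the diagonal run over the pairs $(j,\eta')$ with $\pi_\eta(j,\eta')>0$.

**Theorem III.1.** Assume that there is no double miss. Let $c=1$ if the process is of renewal type, and $c=1/q_{\min}$ otherwise.

1. If (3) holds for some $\lambda>0$, then $u(k)=F_{\eta(k)}R_{\eta(k)}^{-1}x(k)$ attains $\lambda$, with any fixed gain used before $t_0$.
2. If a causal controller attains $\lambda_0$, then (3) is feasible for every $\lambda>c\lambda_0$.

In particular, for renewal-type and deterministic processes, $\Sigma$ is stabilizable by a causal controller if and only if (3) is feasible with $\lambda=1$. For renewal-type processes, the controller in 1) has the form (2) with $T=2$.

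*Proof.* Put $X_\eta=R_\eta^{-1}$ and $K_\eta=F_\eta R_\eta^{-1}$. By a Schur complement, (3) is equivalent to $X_\eta>0$ and
$$
\sum_{j,\eta'}\pi_\eta(j,\eta')(A_j+B_jK_\eta)^\top X_{\eta'}(A_j+B_jK_\eta)<\lambda X_\eta. \tag{4}
$$
Let $k\ge t_0$ and condition on $s(0),\dots,s(k)$, on $r(0),\dots,r(k-1)$ and on $y(k)$. The event $(r(k),\eta(k+1))=(j,\eta')$ then has probability at most $\pi_{\eta(k)}(j,\eta')$. Hence $V(k)=x(k)^\top X_{\eta(k)}x(k)$ satisfies $E[V(k+1)]\le\lambda E[V(k)]$. This proves 1).

For 2), fix $x_0$ and $\eta_0=(i,S)$. Give each history $(\eta_0,j_0,\eta_1,\dots,j_{k-1},\eta_k)$ the weight $\prod_{l<k}\pi_{\eta_l}(j_l,\eta_{l+1})$. A history of positive weight specifies $y(0),\dots,y(k)$ and $r(0),\dots,r(k-1)$. It therefore determines $x(k)$ and $u(k)$ under the given controller.

Start $r$ at $i$ if $S\subset\Lambda$, and from the distribution $(p_{ij})_j$ otherwise. The weight of a history is the probability of the modes it specifies, multiplied by factors $\bar q\le1$. Its pattern of observation times has probability at least $q_{\min}^k$ for some $s_0\in S$. In the renewal case, the product of the factors $\bar q$ equals that probability. Summing over $s_0\in S$ gives
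$$
\sum_{\text{histories}}\text{weight}\cdot\|x(k)\|^2\le MC(c\lambda_0)^k\|x_0\|^2. \tag{5}
$$

Define $X^0_\eta=I$ and
$$
x^\top X^{t+1}_\eta x=\|x\|^2+\lambda^{-1}\min_u\sum_{j,\eta'}\pi_\eta(j,\eta')(A_jx+B_ju)^\top X^t_{\eta'}(A_jx+B_ju).
$$
By backward induction, $x_0^\top X^t_{\eta_0}x_0$ is the minimum of $\sum_{k\le t}\lambda^{-k}\sum\text{weight}\cdot\|x(k)\|^2$ over all history-dependent inputs. Thus $X^t_\eta$ is nondecreasing in $t$, and it is bounded by (5). Let $X_\eta\ge I$ be its limit.

Since $X^t_{\eta'}\ge I$, the Hessian in $u$ has the same kernel for all $t$ and in the limit. The minimum-norm minimizers therefore converge to a linear map $K_\eta x$. With these matrices the left side of (4) equals $\lambda(X_\eta-I)$, which proves 2).

Since (3) is strict, feasibility at $\lambda=1$ implies feasibility at some $\lambda<1$. This gives the stated equivalence. Finally, if $|\Lambda|=1$, then $\mathcal S\subset\{\Lambda,\Lambda^0\}$, so $S(k)$ records only whether $k-\tau(k)$ is zero or one. ∎

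## IV. Embedding of Post's Correspondence Problem

From now on we assume that $(Q,\Lambda)$ has a double miss. By irreducibility, a transition between two states outside $\Lambda$ lies on a cycle of length at most $M$. Let $\bar s$ be the path that runs around this cycle forever. Call $k$ a *blind time* if $\bar s(k),\bar s(k+1)\notin\Lambda$. Any $M$ consecutive times include a blind one.

An *instance* consists of five pairs $(\varphi_j,\psi_j)$ of words over $\{1,2\}$. It is *solvable* if
$$
\varphi_1\varphi_{j_1}\cdots\varphi_{j_t}=\psi_1\psi_{j_1}\cdots\psi_{j_t} \tag{6}
$$
for some $t\ge0$ and $j_1,\dots,j_t\in[5]$. Neary [17] proved that Post's correspondence problem is undecidable for five pairs. Prescribing the first pair, as we do, keeps it undecidable, since each pair can be tried in turn.

Let $\langle\varphi\rangle$ be the integer with ternary digits $\varphi$. Distinct words have distinct values. Following [12], define
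$$
\Phi_j(e,a,b)=\big(e,\ 3^{|\varphi_j|}a+\langle\varphi_j\rangle e,\ 3^{|\psi_j|}b+\langle\psi_j\rangle e\big).
$$
This linear map sends $(1,\langle\varphi\rangle,\langle\psi\rangle)$ to $(1,\langle\varphi\varphi_j\rangle,\langle\psi\psi_j\rangle)$.

### A. The System

Fix a rational $\varepsilon\in(0,1)$ and an integer $\Delta\ge1$. Let $\nu\ge1$ be an integer bounding the lengths of the ten words. Choose a positive integer $\zeta$ with $\zeta^2\ge10^{10}/(\varepsilon q_{\min})$, and put
$$
\Gamma=2\cdot3^\nu,\qquad \theta=\frac{\varepsilon}{2\Gamma},\qquad L=2\nu+\Delta+M+4,\qquad g=\frac{16}{\theta^2}\Big(\frac\zeta\theta\Big)^L.
$$

The state is $x=(v,\xi)\in\mathbb R^7$, where $\xi=(w,z,e,a,b,h)$. In every mode $v(k+1)=u(k)$, so all $B_i$ equal the first unit vector. The table gives the remaining dynamics, with $d\in\{-1,0,1\}$ and $\iota\in\{-1,1\}$. The listed successors of a mode are equally likely.

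| Mode | $\theta^{-1}\xi(k+1)$ | Successors |
|---|---|---|
| $\mathsf L_j$, $0\le j\le6$ | $\xi$ | $\mathsf Y_j,\mathsf N_j$ |
| $\mathsf N_0$ | $(g(w-v),0,0,0,0,0)$ | $\mathsf L_0$ |
| $\mathsf Y_0$ | $(0,gv,\Phi_1(v,0,0),0)$ | $\mathsf L_1$ |
| $\mathsf N_j$, $1\le j\le6$ | $(0,g(z-v),e,a,b,0)$ | $\mathsf L_{j+1}$ ($\mathsf L_1$ if $j=6$) |
| $\mathsf Y_j$, $1\le j\le5$ | $(0,gv,\Phi_j(e,a,b),0)$ | $\mathsf L_{j+1}$ |
| $\mathsf Y_6$ | $(0,gv,e,b-a,0,0)$ | $\mathsf W_1$ |
| $\mathsf W_i$, $1\le i<\Delta$ | $\xi$ | $\mathsf W_{i+1}$ |
| $\mathsf W_\Delta$ | $\xi$ | all five $\mathsf D$ and $\mathsf H$ modes |
| $\mathsf D_d$ | $(0,2z,2e,a+de,b+dz,0)$ | all five $\mathsf D$ and $\mathsf H$ modes |
| $\mathsf H_\iota$ | $(0,0,0,0,b,\iota a)$ | $\mathsf I_\iota$ |
| $\mathsf I_\iota$ | $\xi$ | $\mathsf J_\iota$ |
| $\mathsf J_\iota$ | $(b-\iota v,0,0,0,0,0)$ | $\mathsf L_0$ |

The chain has $30+\Delta$ modes. It is irreducible, aperiodic and independent of the instance.

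Cut the time axis after each visit to a $\mathsf J$ mode, and call the pieces *rounds*. Every round except possibly the first begins in $\mathsf L_0$. A round may last forever. A *choice* is a visit to some $\mathsf Y_j$ or $\mathsf N_j$. The *payload* is $w$ in the modes $\mathsf L_0,\mathsf Y_0,\mathsf N_0$, and $z$ otherwise. A choice turns a payload $p$ into $\theta gv$ or $\theta g(p-v)$.

Informally, the input steers the payload onto a sequence $j_1,\dots,j_t$ that the controller prefers. The chain then guesses, digit by digit, the numerical difference between the two sides of (6). To cancel the payload, the controller must learn the sign $\iota$. The state hides this sign when the guess is correct. A guess of zero, however, removes the payload by itself.

**Lemma IV.1.** Consider a round that begins in $\mathsf L_0$, visits $\mathsf Y_6$ at time $k_*-1$, and visits an $\mathsf H$ mode at time $k=k_*+i$. Let $j_1,\dots,j_t$ be the successive indices of its visits to $\mathsf Y_1,\dots,\mathsf Y_5$, and let $d_0,d_1,\dots$ be those of its visits to the $\mathsf D$ modes. Put
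$$
f=\langle\varphi_1\varphi_{j_1}\cdots\varphi_{j_t}\rangle-\langle\psi_1\psi_{j_1}\cdots\psi_{j_t}\rangle,\qquad \hat f=\sum_l2^ld_l.
$$
Then, for all inputs,
$$
a(k)=\theta^i(\hat f-f)\,e(k_*),\qquad b(k)=\theta^i\hat f\,z(k_*). \tag{7}
$$
If $\hat f=f$ and disturbances of maximum norm at most one are added to (1) at the steps of this round before $k$, then
$$
|a(k)|\le2,\qquad |b(k)-\theta^ifz(k_*)|\le2. \tag{8}
$$

*Proof.* Between $\mathsf Y_0$ and $\mathsf Y_6$, only the maps $\theta I$ and $\theta\Phi_j$ act on $(e,a,b)$. Hence $a(k_*)=-fe(k_*)$ and $b(k_*)=0$. The $\mathsf W$ and $\mathsf D$ rows of the table now give (7).

The triple $(e,a,b)$ after $\mathsf Y_0$ and through $\mathsf Y_6$, and the pairs $(e,a)$ and $(z,b)$ from then until time $k$, evolve by linear maps that do not involve the input. These maps have maximum-norm gain at most $\theta\Gamma\le1/2$. The disturbances therefore contribute at most $\sum_{l\ge0}2^{-l}=2$, which gives (8). ∎

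### B. Solvable Instances

**Proposition IV.2.** If the instance is solvable, there is a controller $u(k)=\mu_k(x(k))$, periodic in $k$ and continuous piecewise linear in $x$, and a constant $C$ such that
$$
\|x(k)\|^2\le C\varepsilon^k\|x_0\|^2 \tag{9}
$$
for every $x_0$ and every admissible mode path. In the noisy version, this controller gives $\sup_kE[\|x(k)\|^2]<\infty$ for every initial condition.

*Proof.* Take a mode path from $\mathsf L_1$ to its first visit to $\mathsf Y_6$ that spells a solution of (6), and let it make $\ell$ choices. For $t\in[\ell]$, put $\chi_t=1$ if its $t$th choice is a $\mathsf Y$ mode, and $\chi_t=0$ otherwise. Note that $\chi_\ell=1$. Also put $\chi_0=0$ and $\chi_{\ell+1}=\dots=\chi_{\ell+5}=1$.

With the clock $t(k)=\lfloor k/2\rfloor\bmod(\ell+6)$ and $\kappa=g^{\ell+1}$, define
$$
u(k)=\theta\Big[\mathbb 1(t(k)=0)\,w+\chi_{t(k)}\,z+\operatorname{med}(-|b|,\kappa h,|b|)\Big]. \tag{10}
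$$

*Choices.* At a time $k\ge1$, the table shows that only the coordinate $w$ of $\xi$ can be nonzero in $\mathsf L_0$, and that $w=h=0$ in $\mathsf L_1,\dots,\mathsf L_6$. At the following choice, $v$ therefore equals the payload times a coefficient. This coefficient is $\mathbb 1(t(k)=0)$ for $\mathsf L_0$ and $\chi_{t(k)}$ otherwise. We say that coefficient one *requests* $\mathsf Y$ and coefficient zero requests $\mathsf N$.

A choice that follows the request multiplies the payload by $\theta g$. A choice that does not makes the payload zero for the rest of the round. The clock advances by one between successive requests of a round.

At most $2(\ell+6)$ successive choices in a round can follow the requests. Indeed, from $\mathsf L_0$ such choices reach $\mathsf Y_0$ within $\ell+6$ choices, and $\mathsf Y_6$ after $\ell$ more. From $\mathsf L_j$ with $j\ge1$, any $\ell+11$ successive requests contain six consecutive requests for $\mathsf Y$. One of these six is for $\mathsf Y_6$, because $j$ advances cyclically.

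*The second round.* This round begins in $\mathsf L_0$ at a time $k\ge1$. We claim that $\xi=0$ if and when it ends.

If some choice does not follow the request, then $z(k_*)=0$. By (7), $b=0$ in the $\mathsf I$ mode, and (10) gives $u=0$ there.

Otherwise $f=0$ and $z(k_*)=\kappa e(k_*)$. By (7), $\kappa h=\iota b$ in the mode $\mathsf I_\iota$, so $u=\theta\iota b$ there.

In both cases $b-\iota v=0$ in the mode $\mathsf J_\iota$, which proves the claim. One step later $x=0$, and it remains zero.

*The estimate.* Call a step exceptional if it occurs at time $0$ or $1$, or if it lies in the first two rounds and is either a $\mathsf J$ step or a choice producing a nonzero payload. There are at most $4(\ell+6)+4$ exceptional steps. At those with $k\ge2$ we have $|v|\le\kappa\|\xi\|_\infty$, so each multiplies $\|\xi\|_\infty$ by at most a constant. Every other step multiplies it by at most $\theta\Gamma=\varepsilon/2$. Since $|v(k+1)|$ is at most a constant times $\|\xi(k)\|_\infty$, we obtain (9).

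*Noise.* Choose a multiple $k_1$ of the period with $C\varepsilon^{k_1}\le1/4$. The closed-loop maps are uniformly Lipschitz. Comparison with the noise-free trajectory along the same modes gives
$$
\|x((j+1)k_1)\|\le\tfrac12\|x(jk_1)\|+C'\sum_{l=jk_1}^{(j+1)k_1-1}\|\omega(l)\|.
$$
Minkowski's inequality bounds the second moments at multiples of $k_1$, and the Lipschitz property bounds them in between. ∎

### C. Unsolvable Instances

**Proposition IV.3.** If the instance is not solvable, there is an initial condition from which every informed controller gives
$$
\sum_{k\ge0}\varepsilon^kE[\|x(k)\|^2]=\infty, \tag{11}
$$
both in $\Sigma$ and in its noisy version.

*Proof.* Take $r_0=\mathsf L_0$, $s_0=\bar s(0)$ and $w(0)=2/\theta$, with all other coordinates zero. Fix an informed controller and let $s$ follow $\bar s$.

*An unfavorable path.* Let $\omega'(0),\omega'(1),\dots$ be any vectors in $[-1,1]^7$. We construct an admissible mode path and disturbances $\omega(k)$. Except in the $\mathsf H$ modes, set $\omega(k)=\omega'(k)$. In each round, proceed as follows.

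1. At a choice with payload $p$, take $\mathsf Y_j$ if $|v|\ge|p-v|$, and $\mathsf N_j$ otherwise.
2. After the $\mathsf W$ modes, spell the binary expansion of $|f|$, least significant digit first, with each digit multiplied by the sign of $f$. Append at most $M-1$ zeros so that the $\mathsf H$ mode is visited at a blind time $k$. Thus $\hat f=f$.
3. At that time, obtain $\omega(k)$ from $\omega'(k)$ by subtracting $\theta\iota a(k)$ from the last coordinate. Choose the sign $\iota$ so that
$$
\iota\,u(k+1)\,f\,z(k_*)\le0. \tag{12}
$$

We check that the third rule is not circular. Since $k$ is blind, the controller knows no mode later than $r(k-1)$ at the times $k$ and $k+1$. So $u(k)$ does not depend on $\iota$. The subtracted term cancels the only occurrence of $\iota$ in $x(k+1)$. Hence $u(k+1)$ does not depend on $\iota$ either, and (12) can be met. In case of a tie, take $\iota=1$.

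By (8), $\|\omega(k)\|_\infty\le2$ at all times. If $\omega'\equiv0$, then (7) gives $a(k)=0$ in every $\mathsf H$ mode, so $\omega\equiv0$.

*Growth.* Put $G=\theta^2g/8=2(\zeta/\theta)^L$. Suppose that the payload has modulus $p\ge2/\theta$ in an $\mathsf L$ mode. After this step its modulus is at least $\theta p-1\ge\theta p/2$. After the following choice it is at least
$$
\theta g\cdot\theta p/4-1=2Gp-1\ge Gp.
$$

Consider a round that starts with $|w|=p\ge2/\theta$ and makes finitely many choices, say $\ell$. Then $|z(k_*)|\ge G^\ell p$. Since the instance is not solvable, $1\le|f|<3^{\nu\ell}$, so $|f|$ has at most $2\nu\ell$ binary digits. With $i$ as in Lemma IV.1, the length of the round is
$$
2\ell+i+3\le2\ell+(\Delta+2\nu\ell+M-1)+3\le L\ell.
$$

By (8) and $\theta\le1/12$, the number $b(k+2)$ is within $2$ of $\theta^{i+2}fz(k_*)$. Also, $v(k+2)$ is within $1$ of $u(k+1)$. Therefore (12) gives
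$$
|w(k+3)|\ge\theta\big(\theta^{i+2}|z(k_*)|-3\big)-1\ge\theta^{L\ell}G^\ell p-2\ge\zeta^{L\ell}p.
$$
Thus each completed round multiplies $|w|$ by at least $\zeta$ to the power of its length. In a round with infinitely many choices, the payload grows by a factor at least $G\ge\zeta^2$ every two steps. In either case,
$$
\|x(k)\|\ge\zeta^k\quad\text{for infinitely many }k. \tag{13}
$$

*Without noise.* Take $\omega'\equiv0$. The chains $r$ and $s$ follow the constructed paths for $k$ steps with probability at least $(q_{\min}/5)^k$. By (13) and the choice of $\zeta$, infinitely many terms in (11) are at least one.

*With noise.* Let the $\omega'(k)$ be independent and uniform on $[-1,1]^7$, and write $\tilde E$ for expectation in the constructed process. Condition on the pairs $(r(l),\omega(l))$ with $l<k$. For each possible value of $r(k)$, the vector $\omega(k)$ is a fixed translate of $\omega'(k)$. So the conditional density of $(r(k),\omega(k))$, with respect to counting measure times Lebesgue measure, is at most one. It vanishes unless $r(k)$ is admissible and $\omega(k)\in[-2,2]^7$.

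On that set, the corresponding density in the Gaussian model is at least $\frac15(2\pi)^{-7/2}\exp(-14)>10^{-10}$. Multiplying these bounds over $k$ steps, and including the probability that $s$ follows $\bar s$, we obtain
$$
E[\|x(k)\|^2]\ge(10^{-10}q_{\min})^k\,\tilde E[\|x(k)\|^2].
$$
The sum in (11) is therefore at least $\tilde E\big[\sum_k\zeta^{-2k}\|x(k)\|^2\big]$, which is infinite by (13). ∎

## V. Hardness of Stabilization under Double Misses

We can now prove the main result.

**Theorem V.1.** Fix an observation process with a double miss and a rational $\varepsilon\in(0,1)$. Consider systems with $n=7$, $m=1$, all $B_i$ equal to the first unit vector, and the 31-mode chain of Section IV. No algorithm, given rational $A_1,\dots,A_{31}$, distinguishes the following two cases.

- **(A)** A time-periodic, continuous piecewise linear state feedback that uses no mode information achieves (9) on every admissible path. It also keeps the second moments of the noisy version bounded.
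- **(B)** From some initial condition, every informed controller satisfies (11), both with and without noise.

In particular, stabilizability by causal controllers is undecidable. So is the existence of a causal controller that keeps the second moments of the noisy version bounded from every initial condition.

*Proof.* Take $\Delta=1$. The matrices of Section IV are rational and computable from the instance. By Propositions IV.2 and IV.3, solvable instances give (A) and unsolvable ones give (B). An algorithm distinguishing the cases would contradict [17]. ∎

This settles Problem II.4.

**Corollary V.2.** An observation process admits a test of finite accuracy if and only if it has no double miss.

*Proof.* Without a double miss, feasibility of (3) at $\lambda=1$ is decidable by Tarski's decision procedure for the real field. By Theorem III.1 it is a test of accuracy $c$.

With a double miss, (A) gives $\rho(\Sigma)\le\varepsilon$ and (B) gives $\rho(\Sigma)\ge1/\varepsilon$. A test of accuracy $c$ would distinguish the two cases for $\varepsilon<1/c$. ∎

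**Corollary V.3.** Fix an integer $D\ge2$. Mean square stabilizability by controllers that know $x(0),\dots,x(k)$ and $r(0),\dots,r(k-D)$ at time $k$ is undecidable.

*Proof.* Apply Theorem V.1 to observation with period three. All these controllers are informed, and the feedback in (A) is one of them. ∎

**Remark V.4.** The systems of Section IV have different modes with identical matrices, so they violate the distinguishability assumption of [10]. Theorem V.1 concerns tests that apply to all systems. It does not exclude exact conditions under structural assumptions of that kind.

### A. Finite-State Linear Controllers

The feedback (10) is nonlinear. When the gaps between observations are bounded, the observed modes can take over the role of the nonlinearity.

**Theorem V.5.** Fix an observation process with a double miss and bounded gaps, and a rational $\varepsilon\in(0,1)$. There is a fixed mode chain for which, with $n=7$ and $m=1$, no algorithm distinguishes the systems where a finite-state linear controller attains $\varepsilon$ from those with $\rho(\Sigma)\ge1/\varepsilon$. Hence stabilizability is undecidable for every class of causal controllers that contains the finite-state linear ones.

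*Proof.* Since the gaps are bounded, $s$ has no cycle outside $\Lambda$. So any $M$ consecutive times contain an observation. Use the system of Section IV with $\Delta=M$, but take as the new mode the window $(r(k-M+1),\dots,r(k))$. This is a Markov chain on the admissible words of length $M$, and its last entry selects the dynamics.

For a fixed initial window, a causal controller of the new system is an informed controller of the old one. Unsolvable instances therefore give $\rho(\Sigma)\ge1/\varepsilon$.

Now let the instance be solvable. The observed windows reveal $r(0),\dots,r(\tau(k))$. A finite automaton can thus maintain the clock and a flag. The flag is raised when the known choices after the latest known $\mathsf Y_0$ are exactly $\chi_1,\dots,\chi_\ell$. In (10), replace the median by $\kappa h$ when the flag is raised, and by zero otherwise. The resulting controller is finite-state linear.

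The requests are unchanged, because $h=0$ in the $\mathsf L$ modes after time zero. Owing to the $M$ modes $\mathsf W_i$, all choices of a round are known when its $\mathsf I$ mode is reached. If $\xi=0$ after $\mathsf Y_0$ in the second round, it stays zero. Otherwise that visit to $\mathsf Y_0$ was requested, and the flag is raised in the $\mathsf I$ mode exactly when all later choices of the round followed the requests.

In each case the input in that $\mathsf I$ mode agrees with (10), so $\xi=0$ if and when the second round ends. The bound $|v|\le\kappa\|\xi\|_\infty$ at exceptional steps with $k\ge2$ also remains valid. Hence (9) holds as before. ∎

### B. Gains Scheduled by the Last Observation

Finally we return to the design problem of [5]. Unlike the static output feedback problems shown to be NP-hard in [18], [19], it gives the controller the whole state. In the next theorem the dimensions and the number of modes are part of the input.

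**Theorem V.6.** Fix an observation process with a double miss. Deciding whether a controller of the form (2) stabilizes $\Sigma$ is strongly NP-hard. This holds for every fixed $T\ge1$, and also when $T$ may be chosen freely.

*Proof.* It is NP-complete to decide whether a given system of equations $\alpha_i+\alpha_j+\alpha_l=1$ has a solution $\alpha\in\{0,1\}^m$ (one-in-three satisfiability without negations [20, LO4]).

Let $x=(v,z)\in\mathbb R^m\times\mathbb R$ and $v(k+1)=u(k)$. Form a list of pairs $(\phi_c,\phi_c')$, $c\in[J]$, of linear forms in $x$. It contains $(v_i,\,z-v_i)$ and $(z-v_i,\,v_i)$ for each variable, and $(z,\,v_i+v_j+v_l-z)$ for each equation. Put $\gamma=(q_{\min}/2)^{M+3}/(4J)$ and $g=\lceil7/\gamma\rceil$. The modes are as follows, with $\iota\in\{-1,1\}$.

| Mode | $z(k+1)$ | Successors |
|---|---|---|
| $\mathsf W$ | $z$ | $\mathsf W$ with probability $1/2$; each $\mathsf H_{c,\iota}$ with probability $1/(4J)$ |
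| $\mathsf H_{c,\iota}$ | $\iota\phi_c(x)$ | $\mathsf I_c$ |
| $\mathsf I_c$ | $z$ | $\mathsf J_c$ |
| $\mathsf J_c$ | $g\phi'_c(x)$ | $\mathsf W$ |

All numerators and denominators are polynomially bounded.

Suppose that $\alpha$ is a solution, and use the constant gain $u=z\alpha$. A passage through $\mathsf W,\mathsf H_{c,\iota},\mathsf I_c,\mathsf J_c$ multiplies $z$ by $\iota g\,\phi_c(\alpha,1)\phi'_c(\alpha,1)=0$. The state is thus bounded by a multiple of $\|x_0\|$, and it vanishes four steps after the first stay in $\mathsf W$ ends. This gain attains the rate $1/2$.

Suppose that there is no solution. Then for all $\alpha,\alpha'\in\mathbb R^m$ there is a $c$ with
$$
|\phi_c(\alpha,1)\,\phi'_c(\alpha',1)|\ge1/7. \tag{14}
$$
Otherwise, since $\max\{|\alpha_i|,|1-\alpha_i|\}\ge1/2$, each $\alpha'_i$ would be at distance less than $2/7$ from $\{0,1\}$. Rounding $\alpha'$ would satisfy each equation with an error below one, hence exactly.

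Take any controller (2). Start in $\mathsf W$ with $z=1$, and let $s$ follow $\bar s$. Stay in $\mathsf W$ for between $1$ and $M$ steps, so that an $\mathsf H$ mode is entered at a blind time $k$. The gains at the times $k$ and $k+1$ do not depend on $(c,\iota)$. Write $x(k)=z(k)(\alpha,1)$, and let $\alpha'$ be the last column of the gain at time $k+1$. Then
$$
z(k+3)=\iota g\,z(k)\,\phi_c(\alpha,1)\phi'_c(\alpha',1)+(\text{a term independent of }\iota).
$$
By (14), some $(c,\iota)$ gives $|z(k+3)|\ge(g/7)|z(k)|$. This passage has probability at least $\gamma$, and $\gamma(g/7)^2\ge1$. Repeating it shows that $E[\|x(k)\|^2]\ge1$ infinitely often, so the controller is not stabilizing. ∎

## VI. Conclusion

We have shown that an irreducible Markov observation process admits a stabilizability test with bounded conservatism exactly when it never misses the mode twice in a row. In that case LMIs provide the test, and they are exact for renewal-type and deterministic processes. Otherwise stabilizability by causal controllers is undecidable in fixed dimension, with or without Gaussian noise.

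Two questions are not settled here. One is exact decidability for the remaining processes without a double miss. The other is whether Theorem V.5 extends to unbounded gaps.
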